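# On full aliasing forced by optimality in mixed-level supersaturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many constructions aim at optimal supersaturated designs that have no fully aliased columns. We show that such a design need not exist. For example, every $\chi^2$-optimal design with 18 runs, twelve three-level factors and two two-level factors has its two-level columns fully aliased. We give infinite families of this kind, and then study how often this happens for $n$ runs, $m$ factors at $p$ levels and two factors at $q\ne p$ levels. Suppose that $n$ is a sufficiently large multiple of $p$ and $4q$, and that $n^5\le m\le 2^{n/4}$. For $p\ge3$, full aliasing is forced for a positive proportion of the values of $m$ if and only if $p$ does not divide $q$. Let $r\ge1$ be the distance from $q$ to the nearest multiple of $p\ge 3$. If $q=2$ or $3r\le p$, we determine these values of $m$ exactly, and their limiting proportion is $(p-r)/(pq)$. This is one third for $p=3$, $q=2$. For $p=2$ and odd $q$, the proportion is asymptotically at least $1/(8q)$.

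## 1. Introduction

A supersaturated design (SSD) has more main-effect degrees of freedom than its runs can support, so some of its columns must be nonorthogonal. The usual criteria minimize an average of this nonorthogonality. The first was the $E(s^2)$ criterion of Booth and Cox (1962), and the subject was revived by Lin (1993). For mixed-level SSDs, the standard criteria are $E(f_{\mathrm{NOD}})$ [Fang, Lin and Liu (2003)] and $\chi^2$ [Yamada and Matsui (2002)]. Generalized minimum aberration [Xu and Wu (2001)] refines the latter.

A design that is best on average may contain two fully aliased columns, whose effects cannot be told apart. Xu and Wu (2005) constructed optimal multi-level SSDs free of this defect. Sun, Lin and Liu (2011) did so for mixed-level SSDs, extending Liu and Lin (2009). Further constructions are given by Liu and Liu (2012) and reviewed by Georgiou (2014). This work treats full aliasing as something to be removed by a better choice among the optimal designs. To our knowledge, it has not been asked whether such a choice is always available when there are enough distinct columns to choose from.

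This paper shows that it is not. There are parameters, starting at six runs, for which *every* $\chi^2$-optimal design has fully aliased columns. Such parameters are also common. Take $m$ three-level factors and two two-level factors in $n$ runs, where $n$ is a large multiple of 24 and $n^5\le m\le2^{n/4}$. Asymptotically, the two-level columns of every $\chi^2$-optimal design are orthogonal for two thirds of the values of $m$, and fully aliased for the other third.

Section 2 sets up the notation. Section 3 gives sufficient conditions for forced aliasing, valid for all run sizes, with explicit families and examples. Section 4 treats the frequency of the phenomenon for large designs. Section 5 compares the results with earlier work. The proofs of the theorems and corollaries are in Appendix A, and some small cases are listed in Appendix B.

## 2. Preliminaries

We use the notation of Sun, Lin and Liu (2011). An $F(n,p^mq^k)$ is a design with $n$ runs, $m$ columns at $p$ levels and $k$ columns at $q$ levels. All columns are balanced. Two columns are *fully aliased* if they differ only by a relabelling of levels. For columns $f,g$ with $q_f,q_g$ levels, let $n_{uv}$ count the runs with level combination $(u,v)$, and put
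$$f_{\mathrm{NOD}}(f,g)=\sum_{u,v}\Bigl(n_{uv}-\frac n{q_fq_g}\Bigr)^2,\qquad \chi^2(f,g)=\frac{q_fq_g}{n}f_{\mathrm{NOD}}(f,g).$$
The criterion $E(f_{\mathrm{NOD}})$ is the mean of the first quantity over all pairs of columns, and $\chi^2(F)$ is the sum of the second. A design is *optimal* if it minimizes the criterion among all balanced designs with the same parameters. Since $\chi^2(F)/n$ is the generalized wordlength $A_2$, every generalized minimum aberration design with these parameters is $\chi^2$-optimal.

The coincidence number $\lambda_{ij}(F)$ counts the columns in which runs $i$ and $j$ agree. The natural weighted coincidence number $\omega_{ij}(F)$ counts them with their numbers of levels as weights. A design is *equidistant* if $\lambda_{ij}(F)$ is constant for $i\ne j$. The following facts are known.

**Lemma 1** [Fang, Lin and Liu (2003); Xu (2003); Li, Liu and Zhang (2004)]. *The sums $\sum_{i\ne j}\lambda_{ij}(F)$ and $\sum_{i\ne j}\omega_{ij}(F)$ depend only on the parameters of $F$, and so does*
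$$\chi^2(F)-\frac1{2n}\sum_{i\ne j}\omega_{ij}(F)^2 .$$
*For fixed parameters, $E(f_{\mathrm{NOD}})$ is a strictly increasing function of $\sum_{i\ne j}\lambda_{ij}(F)^2$.*

From now on $F=(H,G)$, where $H$ is an $F(n,p^m)$, $G$ is an $F(n,q^k)$, $p\ne q$ and $k\ge2$. Put $N=n/q$ and $\lambda_{ij}=\lambda_{ij}(G)$. Let $d_{ij}$ be the Hamming distance between runs $i$ and $j$ of $H$. Then
$$\sum_j\lambda_{ij}=kN,\qquad \sum_jd_{ij}=mn(p-1)/p .$$

Let $p_*=p$ if $p\ge3$, and $p_*=4$ if $p=2$. Write
$$q=cp_*+\varepsilon r,\qquad c\in\mathbb Z,\quad \varepsilon=\pm1,\quad 0\le r\le p_*/2,$$
taking $\varepsilon=1$ when there is a choice. Define an integer $\kappa$ and a remainder $0\le U<n-1$ by
$$\varepsilon\bigl[mn(p-1)/p_*-ck(N-1)\bigr]=\kappa(n-1)+U,\tag{1}$$
and put
$$\delta=|U+1-N|/N .$$
These numbers depend only on the parameters. To the design itself we attach the symmetric matrix $Z$ with $z_{ii}=1$ and
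$$z_{ij}=\varepsilon\bigl(pd_{ij}/p_*-c\lambda_{ij}\bigr)-\kappa\qquad(i\ne j).\tag{2}$$
Its row sums equal $U+1$, and its entries are integers if $p\ge3$. For $i\neq j$ we have $\varepsilon(\omega_{ij}(F)-pm)=r\lambda_{ij}-p_*(z_{ij}+\kappa)$. By Lemma 1, a design is therefore $\chi^2$-optimal if and only if it minimizes
$$\Psi(F)=\sum_{i,j=1}^n(r\lambda_{ij}-p_*z_{ij})^2 .$$

For a $q$-level column $g$, let $B=(b_{ij})$, where $b_{ij}=1$ if $g_i=g_j$ and $b_{ij}=0$ otherwise. Call $(H,g,\dots,g)$ *aligned* if $Z$ is a 0–1 matrix and either $Z\le B$ or $Z\ge B$ entrywise.

We say that *aliasing is forced* for given parameters if, in every $\chi^2$-optimal $F(n,p^mq^k)$, all $k$ of the $q$-level columns are fully aliased with one another.

## 3. Conditions for forced aliasing

### 3.1. Designs with $p\ge3$

For $p\ge3$, $r\ge1$ and $kr\le p$, put
$$\gamma=\frac{(k-1)r}{p},\qquad
\delta_0=\begin{cases}(1-\gamma)/2,& \text{if } q=2\text{ or }\gamma\le1/3,\\[2pt] (1-\gamma)^2/(2q),&\text{otherwise.}\end{cases}$$
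Then $0<\gamma<1$, so $\delta_0>0$. For $k=2$, the conditions on $r$ say only that $p$ does not divide $q$.

**Theorem 1.** *Let $p\ge3$, $r\ge1$, $kr\le p$ and $\delta<\delta_0$. If an aligned $F(n,p^mq^k)$ exists, then it is $\chi^2$-optimal and aliasing is forced.*

Aligned designs arise from equidistant ones by repeating a column.

**Corollary 1.** *Let $(H,g)$ be an equidistant $F(n,p^mq^1)$ with $2\le q<p$, and let $k=2$ or $2\le k\le p/q$. Then the $F(n,p^mq^k)$ given by $(H,g,\dots,g)$ is $\chi^2$-optimal, and aliasing is forced. This applies in particular when $p$ is a prime power, $n=qp^{s-1}$ and $m=(p^s-p)/(p-1)$, for any $s\ge2$.*

**Example 1.** Take $p=3$ and $q=k=s=2$. Corollary 1 gives the $F(6,3^32^2)$ whose transpose is
$$\begin{pmatrix}0&1&2&0&1&2\\0&1&2&1&2&0\\0&1&2&2&0&1\\0&0&0&1&1&1\\0&0&0&1&1&1\end{pmatrix}.$$
It has $\chi^2=15$. Six runs admit ten mutually nonaliased two-level columns, but no optimal design uses two of them. To see the mechanism, replace the last column by one having correlation $\rho$ with the fourth. Its contribution to $\chi^2$ is $6\rho^2$ from the fourth column and $9(1-\rho^2)$ from the first three. The total is smallest at $\rho^2=1$.

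The designs of Corollary 1 have $\delta=0$. The next example gives a whole interval of values of $m$.

**Example 2.** Let $q=2$ and $n=2p$, with $p\ge2k$ even. A $p$-level column is then a perfect matching of the runs. Choose a one-factorization of $K_{2p}$ whose first $p$ factors cover the pairs on which $g$ differs. Let $H$ consist of the first $m$ factors. Then $z_{ij}=0$ on the pairs covered by $H$ and $z_{ij}=1$ elsewhere, so $(H,g,\dots,g)$ is aligned and $\delta=|m-p|/p$. By Theorem 1, aliasing is forced for $F(2p,p^m2^k)$ whenever
$$|m-p|<p/2-k+1 .$$

### 3.2. Designs with $p=2$

In a two-level design, the three distances among any three runs have an even sum. This is the reason for taking $p_*=4$. The matrix $Z$ may now have half-integer entries, and a separate argument is needed.

**Theorem 2.** *Let $p=k=2$, let $q\ge3$ be odd, and let $7N/8\le U+1\le N$. If an aligned $F(n,2^mq^2)$ exists, then it is $\chi^2$-optimal and aliasing is forced.*

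In the following family, changing to the other criterion does not help.

**Corollary 2.** *Suppose that $N\ge2$ and a Hadamard matrix of order $2N$ exists. Then the two three-level columns are fully aliased in every $\chi^2$-optimal $F(3N,2^{4N-4}3^2)$, and also in every $E(f_{\mathrm{NOD}})$-optimal one.*

## 4. Frequency of forced aliasing

In this section $p$, $q$ and $k$ are fixed, and we assume that
$$p\mid n,\qquad 4q\mid n,\qquad n\ge n_0,\qquad n^5\le m\le2^{n/4},\tag{3}$$
where $n_0=n_0(p,q,k)$ is sufficiently large. The upper bound keeps $m$ far below the number of available columns.

**Theorem 3.** *Assume (3), and let $p\ge3$, $r\ge1$ and $kr\le p$.*

(a) *If $\delta<\delta_0$, then aliasing is forced.*

(b) *If $\delta\ge(1-\gamma)/2$, then aliasing is not forced. If also $k=2$, some $\chi^2$-optimal design has no fully aliased columns at all.*

(c) *If $q=k=2$ and $\delta>(1-\gamma)/2$, then the two two-level columns are orthogonal in every $\chi^2$-optimal design.*

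When $q=2$ or $\gamma\le1/3$, parts (a) and (b) decide every $m$ in the range (3). The next theorem gives two situations in which optimality places no restriction on the $q$-level columns.

**Theorem 4.** *Assume (3), let $p\ge3$, and let $G$ be any $F(n,q^k)$. There is an $F(n,p^m)$, say $H$, without fully aliased columns such that $(H,G)$ is $E(f_{\mathrm{NOD}})$-optimal. If $p$ divides $q$, the same statement holds for $\chi^2$-optimality.*

**Corollary 3.** *Among any $n-1$ consecutive values of $m$ satisfying (3), consider the proportion for which aliasing is forced. Up to an error $O(1/n)$, it is:*

(a) *equal to $(1-\gamma)/q$, if $p\ge3$, $r\ge1$, $kr\le p$, and either $q=2$ or $\gamma\le1/3$;*

(b) *between $(1-\gamma)^2/q^2$ and $(1-\gamma)/q$, in the other cases with $p\ge3$, $r\ge1$ and $kr\le p$;*

(c) *zero, if $p\ge3$ divides $q$;*

(d) *at least $1/(8q)$, if $p=k=2$ and $q$ is odd.*

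**Table 1.** Limiting proportion of $m$ with forced aliasing, under (3).

| Type | $3^m2^2$ | $3^m2^3$ | $3^m4^2$ | $4^m2^2$ | $4^m3^2$ | $5^m2^2$ | $5^m4^2$ | $3^m6^2$ |
|---|---|---|---|---|---|---|---|---|
| Proportion | $1/3$ | $1/6$ | $1/6$ | $1/4$ | $1/4$ | $3/10$ | $1/5$ | $0$ |

## 5. Discussion and concluding remarks

The results relate to earlier work as follows.

(a) Xu and Wu (2005) and Sun, Lin and Liu (2011) observed that an optimal SSD may have fully aliased columns, and avoided them for particular families of parameters. Corollaries 1–3 show that no construction of $\chi^2$-optimal mixed-level SSDs can avoid them for all parameters. The same limitation applies to generalized minimum aberration.

(b) The usual way to prove $\chi^2$-optimality is to attain a lower bound, by making the $\omega_{ij}$ constant or confining them to two nearest values [Yamada and Matsui (2002); Li, Liu and Zhang (2004)]. When $\delta>0$ and $kr<p$, the $\omega_{ij}$ of the aligned designs in Theorem 1 take three values, so those conditions do not apply. Our lower bound, Lemma 3 below, uses the residues of the $\omega_{ij}$ modulo $p$, which are determined by the $q$-level columns.

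(c) The equidistant designs behind the explicit family in Corollary 1, and the fractions used for Corollary 2, are not new. They come from the method of Fang, Lin and Liu (2003), which takes fractions of saturated orthogonal arrays and extends Lin (1993). What is new is that every optimal design with the stated parameters must repeat a column. The two criteria differ sharply in Corollary 1: by Lemma 1, $(H,g,g')$ is $E(f_{\mathrm{NOD}})$-optimal for every balanced $g'$.

(d) The weights in Lemmas 2 and 3 are the familiar dual variables for degree-constrained subgraphs. Lemma 4 corrects a random design by trades, in the spirit of Graver and Jurkat (1973) and Keevash (2014). General existence theorems for designs of polynomial size are due to Kuperberg, Lovett and Peled (2017).

Some cases remain open. We have not found the exact threshold for $p=2$, or for $q\ge3$ with $\gamma>1/3$. The bound $m\ge n^5$ comes only from Lemma 4 and is far beyond practical sizes. For small $m$, the conclusions rest on the explicit designs of Section 3.

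For practice, the examples show that a search which minimizes $\chi^2$ alone can be certain to fail, since each global minimizer confounds two factors. The absence of full aliasing, or a bound on the largest $\chi^2(f,g)$, should be imposed as a constraint.

## Appendix A: Proofs

Let $X=(x_e)$ be a doubly stochastic $q\times q$ matrix, indexed by its cells $e$. A *line* is a row or a column of $X$. For weights $t_e\in[0,1]$, put
$$P=\sum_ex_e(1-x_e),\qquad T=\sum_ex_et_e,\qquad W=\sum_{\{e,f\}}x_ex_f\,|1-t_e-t_f| .$$
The last sum is over unordered pairs of distinct cells on a common line. We have $P=0$ if and only if $X$ is a permutation matrix. If $t_e=0$ whenever $x_e>0$, then $W=P$.

**Lemma 2.** *If $P>0$ and $0\le\delta<\delta_0$, there are weights with $W+2\delta T<(1-\gamma)P$.*

**Proof.** Call a cell *big* if $x_e>1/2$, and *small* otherwise.

*Case 1: $q=2$.* One diagonal has entries $1-y$ and the other has entries $y$, where $0<y\le1/2$. Give them weights $0$ and $1$, respectively. Then
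$$W=0,\qquad T=2y,\qquad P=4y(1-y).\tag{4}$$
Since $T\le P$ and $2\delta<1-\gamma$, the claim follows.

*Case 2: $q\ge3$ and $\gamma>1/3$.* If $P\ge(1-\gamma)/2$, take all weights equal to $1/2$. Then $W+2\delta T=\delta q<(1-\gamma)^2/2\le(1-\gamma)P$.

Suppose $P<(1-\gamma)/2$. For each line, let $1-y$ be its largest entry. Then $y$ is at most the sum of $x_e(1-x_e)$ over that line. So the values of $y$ sum to at most $P$ over the rows, and likewise over the columns. In particular, every line has a big cell. Give weight $0$ to big cells and $1$ to small cells. Then $T\le P$. Each line contributes at most $y^2/2$ to $W$, so $W\le P^2$. The claim follows because $P+2\delta<1-\gamma$.

*Case 3: $\gamma\le1/3$.* It suffices to find weights with
$$3W+2T\le2P.\tag{5}$$
Indeed, (5) implies $T>0$, since otherwise $W=P$. Hence
$$W+2\delta T<W+(1-\gamma)T\le\tfrac12(1-\gamma)(3W+2T)\le(1-\gamma)P .$$

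Call a line *heavy with parameter $y$* if it has a big cell with entry $1-y$, and *light* if it has no big cell. Put $V(y)=1/2$ for $y\le1/3$, and $V(y)=1/2-y$ for $1/3<y<1/2$. Take $t_e=1/2-v_e$, where:

- $v_e=V(y)$ for a big cell with entry $1-y$;
- $v_e=-\min\{V(y_1),V(y_2)\}$ for a small cell on two heavy lines with parameters $y_1,y_2$;
- $v_e=0$ for all other cells.

The quantity $2P-2T-3W$ is the sum over all lines of
$$\sum_ex_e(\tfrac12-x_e+v_e)-3\sum_{\{e,f\}}x_ex_f|v_e+v_f|,\tag{6}$$
where the cells range over the line. For a small cell write $x=x_e$ and $w=-v_e$. On a light line, (6) equals $\sum x(1/2-x)$. On a heavy line, the small entries sum to $y$ and $0\le w\le V(y)$. There (6) equals
$$(1-y)\bigl(y-\tfrac12+V(y)\bigr)+\sum x\bigl[\tfrac12-x-3(1-y)V(y)+w(2-6y+3x)\bigr],$$
with the sum over the small cells.

When $y>1/3$, add $\frac32\sum x(y-x)(2x-y)$ to this expression. The added term is $-9$ times the third elementary symmetric function of the small entries, so it is nonpositive. It follows that, on any heavy line, (6) is at least $\sum x\,s(y)$, where
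$$s(y)=\begin{cases}\frac y2-x+w(2-6y+3x),&y\le\frac13,\\[3pt]
(y-x)\bigl(3x+\frac{3y-1}2\bigr)-\bigl(\frac12-y-w\bigr)(2-6y+3x),&y>\frac13 .\end{cases}$$
Thus each small cell receives $x$ times a coefficient from each of its two lines. The coefficient is $1/2-x$ for a light line and $s(y)$ for a heavy line. We show that the two coefficients have a nonnegative sum.

This is clear if both lines are light. If exactly one is heavy, then $w=0$ and $x\le y$. For $y\le1/3$ the sum is $\frac12+\frac y2-2x\ge0$. For $y>1/3$ it is
$$(\tfrac12-y)(3y-1)+(y-x)(2+3x-\tfrac32y)\ge0 .$$

Now let both lines be heavy, with $x\le y_1\le y_2$. If $y_2\le1/3$, then $w=1/2$ and $s(y_i)=1-\frac52y_i+\frac12x>0$. Otherwise $w=1/2-y_2$ and
$$s(y_2)=(y_2-x)\bigl(3x+\tfrac12(3y_2-1)\bigr).$$
There are two subcases.

- If $y_1\le1/3$, the sum $s(y_1)+s(y_2)$ is concave in $(x,y_1)$ on the triangle $0\le x\le y_1\le1/3$. At $x=0$ all its terms are nonnegative. At $x=y_1=1/3$ it equals $(3y_2-1)^2/6$.
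- If $y_1>1/3$, the sum is concave in $x\in[0,y_1]$. At $x=0$ all its terms are nonnegative, because $2-6y_1<0$. At $x=y_1$ it equals $(y_2-y_1)\bigl[2(3y_1-1)+\frac12(3y_2-1)\bigr]\ge0$.

This proves (5). $\square$

For columns $a<b$ of $G$, let $X^{ab}$ be their contingency table divided by $N$. It is doubly stochastic, and it is a permutation matrix exactly when the two columns are fully aliased. Put
$$\Psi_0=r^2k^2nN-2p_*rkn\min(U+1,N)+p_*^2n(U+1).$$
Expanding the square shows that every aligned design has $\Psi=\Psi_0$.

**Lemma 3.** *Let $p\ge3$, $r\ge1$ and $kr\le p$. For any $F(n,p^mq^k)$ and any weights on the tables $X^{ab}$,*
$$\Psi(F)-\Psi_0\ge\frac{2prN^2}{k-1}\sum_{a<b}\bigl[(1-\gamma)P^{ab}-W^{ab}-2\delta T^{ab}\bigr].$$

**Proof.** Put $K=\sum_{i,j}z_{ij}(z_{ij}-1)\ge0$ and $L=kn\min(U+1,N)-\sum_{i,j}z_{ij}\lambda_{ij}$. Then
$$\Psi(F)-\Psi_0=p^2K+2prL-r^2\sum_{i,j}\lambda_{ij}(k-\lambda_{ij}).\tag{7}$$
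Let $\mu^{ab}_{ij}\in\{0,1,2\}$ be the coincidence number in columns $a$ and $b$, and put $L^{ab}=2n\min(U+1,N)-\sum_{i,j} z_{ij}\mu_{ij}^{ab}$. Exactly $2N^2P^{ab}$ ordered pairs of runs have $\mu_{ij}^{ab}=1$. Therefore
$$L=\frac1{k-1}\sum_{a<b}L^{ab},\qquad \sum_{i,j}\lambda_{ij}(k-\lambda_{ij})=2N^2\sum_{a<b}P^{ab}.$$
Also $p^2K\ge prkK=\frac{2pr}{k-1}\binom k2K$. So it suffices to prove, for each pair $a<b$, that
$$L^{ab}+K\ge N^2(P^{ab}-W^{ab}-2\delta T^{ab}).\tag{8}$$

Give each run $i$ the weight $t_i$ of its cell. Put $\tau_{ij}=t_i+t_j$ and $\mu_{ij}=\mu^{ab}_{ij}$. In the sums over $(i,j)$ below, we omit the subscripts. The row sums of $Z$ and $(\mu_{ij})$ give
$$\sum z\tau=2(U+1)\sum_it_i,\qquad \sum\mu\tau=4N\sum_it_i .$$
We use the inequality $z(z-1)+\alpha z\ge\min(\alpha,0)$, which holds for integers $z$ and real $\alpha$ with $|\alpha|\le2$.

If $U+1\le N$, then $L^{ab}=\sum z(2-\mu)$. Taking $\alpha=2-\mu-\tau$ gives
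$$L^{ab}+K\ge\sum\bigl[\min(2-\mu-\tau,0)+\tfrac12\mu\tau\bigr]-2\delta N\sum_it_i .$$
If $U+1\ge N$, then $L^{ab}=\sum(1-z)\mu$. Taking $\alpha=\tau-\mu$ gives
$$L^{ab}+K\ge\sum\bigl[\min(\tau,\mu)-\tfrac12\mu\tau\bigr]-2\delta N\sum_it_i .$$
In both cases the bracket is $0$ for $\mu\in\{0,2\}$, and it is $\frac12(1-|1-\tau|)$ for $\mu=1$. The brackets therefore sum to $N^2(P^{ab}-W^{ab})$. Since $\sum_it_i=NT^{ab}$, (8) follows. $\square$

**Proof of Theorem 1.** Apply Lemma 3 to an arbitrary design. Use zero weights when $P^{ab}=0$, and the weights of Lemma 2 otherwise. This gives $\Psi(F)\ge\Psi_0$, with strict inequality unless every $P^{ab}$ is zero. The aligned design attains $\Psi_0$. $\square$

**Proof of Corollary 1.** Equidistance means that $d_{ij}-b_{ij}$ is constant for $i\ne j$. If $kq\le p$, then $(c,\varepsilon,r)=(0,1,q)$. Otherwise $k=2$ and $(c,\varepsilon,r)=(1,-1,p-q)$. In both cases, (2) shows that $z_{ij}-b_{ij}$ is a constant integer for $i\neq j$. Since $0\le U<n-1$, this constant is zero. Hence $Z=B$ and $\delta=0$, and Theorem 1 applies.

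For the last assertion, take a saturated orthogonal array with $p^s$ runs and $p$ levels, which is equidistant. Keep the runs in which the first column takes one of $q$ chosen levels. The result is a balanced equidistant $F(qp^{s-1},p^mq^1)$. $\square$

**Proof of Theorem 2.** Here $r=1$ and $\Psi_0=4nN$. Take any $F(n,2^mq^2)$, and let $X$ be the table of its two $q$-level columns, divided by $N$. Put
$$\xi_{ij}=\lambda_{ij}-4z_{ij},\qquad \Delta_i=\frac1n\sum_j\xi_{ij}^2-\frac4q .$$
A bar denotes the average over $i$, so $\bar\Delta=(\Psi-\Psi_0)/n^2$.

Split the runs into two classes by the parity of their number of ones in $H$. Let $\beta\le1/2$ be the fraction of runs in the smaller class. By (2), $\xi_{ij}\equiv\lambda_{ij}\pmod4$ within a class, and $\xi_{ij}\equiv\lambda_{ij}+2\pmod 4$ across classes.

Let $\ell_i$ be the fraction of all runs $j$ with $\lambda_{ij}=1$. Let $\ell'_i$ be the fraction that have $\lambda_{ij}=1$ and lie in the class opposite to $i$. Let $\phi_i=n^{-1}\sum_j(1-\lambda_{ij})$, with the sum over that opposite class.

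The congruences give lower bounds for $\xi^2-2\lambda$ at $\lambda=0,1,2$. They are $0,-1,0$ within a class and $4,-1,-4$ across classes. Hence
$$\Delta_i\ge4\phi_i-\ell_i.\tag{9}$$
Next, $\xi^2+2\xi$ is at least $0$ for even $\xi$, at least $3$ for $\xi\equiv1\pmod 4$, and at least $-1$ always. Since $n^{-1}\sum_j\xi_{ij}=(4\delta-2)/q$, we get
$$\Delta_i\ge3\ell_i-4\ell_i'-8\delta/q .$$
Put $\theta=\beta+2\delta/q$. For $i$ in the larger class we have $\ell_i'+\phi_i\le\beta$, so the last two bounds give
$$\Delta_i\ge4\phi_i-\ell_i+4(\ell_i-\theta)_+ .\tag{10}$$

In one $q$-level column, let $n\beta_u$ runs of the smaller class have level $u$. Then $\sum_u\beta_u(1/q-\beta_u)\le\beta(1-\beta)/q$. Applying this to both columns gives
$$\bar\phi\ge2(1-2/q)\beta(1-\beta)\ge\tfrac23\beta(1-\beta).$$
So (9) yields
$$\bar\Delta\ge\tfrac83\beta(1-\beta)-\bar\ell.\tag{11}$$
A run in a cell with entry $x$ has $\ell_i=2(1-x)/q\le2/3$. Hence $(\ell_i-\theta)_+\le\frac23(1-\beta)$, and the smaller class contributes at most $4\bar\phi$ to the average of $4(\ell_i-\theta)_+$. Using (9) on the smaller class and (10) on the larger, we obtain
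$$\bar\Delta\ge4\,\overline{(\ell-\theta)_+}-\bar\ell.\tag{12}$$

If the two columns are fully aliased, then $\bar\ell=0$ and so $\bar\Delta\ge0$. Suppose that they are not. We show that $\bar\Delta>0$, which proves the theorem.

(i) Let $\theta<2/(3q)$. Every row of $X$ satisfies
$$4\sum x(\tfrac23-x)_+\ge\sum x(1-x).$$
Indeed, if all its entries are at most $2/3$, the difference is $\frac53-3\sum x^2\ge0$. If its largest entry is $1-y>2/3$, the difference is at least $y(\frac23-2y)\ge0$. So the right side of (12) is nonnegative when $\theta$ is replaced by $2/(3q)$. It is positive at the actual value of $\theta$, because some cell has $0<x\le1/2$.

(ii) Let $\beta\ge1/4$. Since $\bar\ell\le2(q-1)/q^2\le4/9$, (11) gives $\bar\Delta\ge\frac12-\frac49>0$.

(iii) In the remaining case, $\delta\le1/8$ implies $5/(12q)\le\beta<1/4$. By (12), $\bar\Delta\ge3\bar\ell-4\theta$. Adding three times (11) and dividing by four gives
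$$\bar\Delta\ge\beta(1-2\beta)-\frac{2\delta}q\ge\frac5{12q}\cdot\frac{13}{18}-\frac1{4q}>0.\qquad\square$$

**Proof of Corollary 2.** Doubling gives a normalized Hadamard matrix of order $4N$ with three nonconstant columns $a$, $b$ and $ab$. Every other nonconstant column is balanced on each of the four level combinations of $(a,b)$. Delete the $N$ runs of one combination. Let $H$ consist of those other $4N-4$ columns, and let $g$ record the three remaining combinations. Then $d_{ij}=2N-2+2b_{ij}$ for $i\ne j$. Since $(c,\varepsilon)=(1,-1)$, the design $(H,g,g)$ has $Z=B$, and Theorem 2 applies.

This design is also equidistant. By Lemma 1, so is every $E(f_{\mathrm{NOD}})$-optimal design with these parameters. In such a design, the sum of the distances among three distinct runs is even in $H$, so it has constant parity in $G$.

Suppose the columns of $G$ are not fully aliased. Then some two runs agree in the first column and have different levels $u,u'$ in the second. With a third run, the sum of distances in $G$ is even if that run has level $u$ or $u'$ in the second column, and odd otherwise. Both cases occur, a contradiction. $\square$

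The next lemma supplies the designs needed in Section 4.

**Lemma 4.** *Fix $p\ge2$. Let $n$ be a sufficiently large multiple of $p$, and let $n^5\le m\le2^{n/4}$. Let $D$ be a symmetric integer matrix of order $n$ with zero diagonal and row sums $mn(p-1)/p$. Suppose that its off-diagonal entries differ by at most $n^2$, and that they are even if $p=2$. Then $D$ is the Hamming distance matrix of an $F(n,p^m)$ without fully aliased columns.*

**Proof.** *Trades.* For a quadruple $Q=(i_1,i_2,i_3,i_4)$ of distinct runs, let $C_Q$ be the symmetric matrix with $1$ at $i_1i_2$ and $i_3i_4$, with $-1$ at $i_1i_4$ and $i_2i_3$, and with $0$ elsewhere. The *reverse* quadruple $(i_1,i_4,i_3,i_2)$ gives $-C_Q$.

Call a column $f$ *$Q$-good* if its entries on $Q$ are $(u,u,v,w)$, where $u,v,w$ are distinct if $p\ge3$, and $v=w\ne u$ if $p=2$. For any column $f$, let $f^Q$ arise by exchanging entries $i_1\leftrightarrow i_3$ and $i_2\leftrightarrow i_4$.

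Let $f$ be $Q$-good. To *switch* the pair $(f,f^Q)$, exchange entries $i_2$ and $i_4$ in both columns. The two columns agree outside $Q$, and each run keeps its multiset of two levels. So only distances inside $Q$ change. The change is $C_Q$ if $p\ge3$, and $2C_Q$ if $p=2$. The two columns are not fully aliased before or after the switch: they differ at $i_1$ and agree outside $Q$, where all levels occur.

*Decomposition of an error.* Let $E$ be a symmetric integer matrix with zero diagonal, zero row sums and entries at most $M$ in absolute value. Put
$$E'=E-\sum_{3\le i<j}E_{ij}C_{(i,j,2,1)} .$$
This matrix is supported on the pairs meeting $\{1,2\}$, and $|E'_{1j}|\le nM$ for $j\ge3$. Its zero row sums give $E'_{2j}=-E'_{1j}$ for $j\ge3$, and then $E'_{12}=\sum_{j\ge3}E'_{1j}=0$. Hence
$$E'=\sum_{j\ge4}E'_{1j}C_{(1,j,2,3)} .$$
Call the quadruples $(i,j,2,1)$ and their reverses *type 1*, and the quadruples $(1,j,2,3)$ and their reverses *type 2*. Then $E$ is a nonnegative integer combination of their matrices, with coefficients at most $M$ for type 1 and at most $nM$ for type 2. The coefficients are even if all entries of $E$ are even.

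*A random design.* Assign $\lfloor m/(8n^2)\rfloor$ pairs of columns to each quadruple of type 1, and $\lfloor m/(16n)\rfloor$ pairs to each of type 2. This uses at most $m/2$ columns. Fill the pairs independently, as follows. For a pair assigned to $Q$, draw a uniform balanced column $f$. If $f$ is $Q$-good, take $(f,f^Q)$ and call the pair good. Otherwise take $(f,h^Q)$, where $h$ is drawn independently and uniformly from the balanced columns that are not $Q$-good. Draw the remaining columns independently and uniformly, leaving two vacant if $p=2$.

Each column drawn is uniformly distributed. The following hold with probability $1-o(1)$.

1. Every distance is within $3\sqrt{m\log n}$ of its mean, by Hoeffding's inequality.
2. For every $Q$, at least a fixed positive fraction of its pairs are good, by the same inequality.
3. Apart from the good pairs, no two columns are *close*, meaning that they differ in at most four entries after a relabelling. Given one column, the other is close to it with probability at most $n^{O(1)}p^{-n}$, and $m^2\le2^{n/2}$.
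4. If $p=2$, the sum $\sigma$ modulo 2 of the columns drawn is not constant.

Fix such an outcome. If $p=2$, then $mn/2$ is a row sum of $D$ and is even, so $\sigma$ has even weight. At least $2^{n/2}$ columns $f$ have ones on exactly half of the support of $\sigma$ and half of its complement. For each of them, $f$ and $f+\sigma$ are balanced and not fully aliased. Only $O(mn^4)$ choices make one of them close to an earlier column. Fill the two vacancies with $f$ and $f+\sigma$ for any other choice. All distances are now even.

*Correction.* Let $E$ be $D$ minus the present distance matrix. It has zero row sums, its entries are at most $M=4\sqrt{m\log n}$ in absolute value, and they are even if $p=2$. Since $m\ge n^5$, we have $M=o(m/n^2)$. By property 2, there are enough good pairs to realize the decomposition of $E$ by switches. Each column changes in at most two entries, so no two columns become fully aliased. $\square$

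We use Lemma 4 in the following form.

(R) *Assume (3). For any $G$ and any $U$-regular simple graph on the runs, there is an $H$ without fully aliased columns such that $Z-I$ is the adjacency matrix of that graph.*

To see this, solve (2) for the $d_{ij}$. They are integers, they differ by $O(1)$, and they are even if $p=2$. Their row sums are $mn(p-1)/p$ by (1).

**Proof of Theorem 3.** Split the runs into $2q$ cells of size $N/2$, and arrange the cells in a cycle. The two perfect matchings of this cycle define two $q$-level columns $g$ and $g'$. By Walecki's decomposition, these matchings extend to a one-factorization of $K_{2q}$. Since $N/2$ is even, $K_n$ has a one-factorization whose factors cover, in this order:

1. the pairs inside cells;
2. the other pairs on which $g$ agrees;
3. the other pairs on which $g'$ agrees;
4. all remaining pairs.

Let $\Gamma$ be the union of the first $U$ factors.

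(a) Applying (R) to $\Gamma$ and $G=(g,\dots,g)$ gives an aligned design. This step is also valid for $p=2$. Now use Theorem 1.

(b) Apply (R) to $\Gamma$ and $G=(g,\dots,g,g')$, and call the result $F_1$. In each row, $\lambda_{ij}$ equals $k$, $k-1$ and $1$ on three cells, and equals $0$ elsewhere. So in (7) we have
$$K=0,\qquad L=nN(\tfrac12-\delta)_+,\qquad \sum_{i,j}\lambda_{ij}(k-\lambda_{ij})=(k-1)nN .$$
Therefore
$$\Psi(F_1)-\Psi_0=prnN\bigl[(1-2\delta)_+-\gamma\bigr].\tag{13}$$
This is at most zero when $\delta\ge(1-\gamma)/2$. By Lemma 3 with zero weights, a design whose $q$-level columns are all fully aliased has $\Psi\ge\Psi_0$. Hence some optimal design is not of this kind.

That design has $\Psi=O(n^2)$, so its $z_{ij}$ are $O(n)$ and its $d_{ij}$ differ by $O(n)$. By Lemma 4, its $p$-level part can be replaced by one with the same distances and no fully aliased columns. For $k=2$, the whole design then has none.

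(c) Let the table of the two columns have entries $1-y$ and $y$, with $0\le y\le1/2$. If $\delta\le1/2$, Lemma 3 with the weights in (4) gives
$$\Psi-\Psi_0\ge8prN^2y\bigl[(1-\gamma)(1-y)-\delta\bigr].$$
If $\delta>1/2$, zero weights give
$$\Psi-\Psi_0\ge-8prN^2\gamma\,y(1-y).$$
The first bound is concave in $y$, zero at $y=0$ and negative at $y=1/2$. The second is strictly decreasing on $[0,1/2]$. So each has its unique minimum at $y=1/2$, where it equals (13). Every optimal design therefore has $y=1/2$, which means that the columns are orthogonal. $\square$

**Proof of Theorem 4.** Put $c'=1$ for $E(f_{\mathrm{NOD}})$, and $c'=q/p$ for $\chi^2$. Write
$$mn(p-1)/p-c'k(N-1)=\kappa'(n-1)+U',\qquad 0\le U'<n-1,$$
with $\kappa'$ an integer. As $n$ is even, there is a $U'$-regular graph on the runs, with adjacency matrix $(a_{ij})$. Lemma 4 gives an $H$ without fully aliased columns such that $d_{ij}=c'\lambda_{ij}+\kappa'+a_{ij}$ for $i\ne j$.

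The numbers $m-d_{ij}+c'\lambda_{ij}$ then differ by at most one. They equal $\lambda_{ij}(F)$ in the first case and $\omega_{ij}(F)/p$ in the second. For every competing design, the corresponding numbers are integers with the same sum. Optimality follows from Lemma 1. $\square$

**Proof of Corollary 3.** Increasing $m$ by one changes $U$ by $\varepsilon n(p-1)/p_*$ modulo $n-1$. The greatest common divisor $h$ of this step and $n-1$ divides $p-1$. So, over $n-1$ consecutive values of $m$, the remainder $U$ runs equally often through the members of one residue class modulo $h$. An interval of length $\alpha N$ inside $[0,n-1)$ therefore receives a proportion $\alpha/q+O(1/n)$ of these values.

Parts (a) and (b) now follow from Theorem 3, and part (c) from Theorem 4. Part (d) follows from Theorem 2 and the aligned design in the proof of Theorem 3(a). $\square$

## Appendix B: Some small parameters with forced aliasing

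In every $\chi^2$-optimal design of each type below, the columns of the last-named level size are fully aliased with one another.

| Runs | Type | Source |
|---|---|---|
| 6 | $3^32^2$ | Corollary 1 |
| 6 | $2^43^2$ | Corollary 2 |
| 8 | $4^42^2$ | Corollary 1 |
| 10 | $5^52^2$ | Corollary 1 |
| 12 | $2^{12}3^2$ | Corollary 2 |
| 12 | $4^43^2$ | Corollary 1 |
| 12 | $6^m2^2$, $5\le m\le7$ | Example 2 |
| 14 | $7^72^3$ | Corollary 1 |
| 16 | $8^m2^2$, $6\le m\le10$ | Example 2 |
| 18 | $3^{12}2^2$ | Corollary 1 |
| 18 | $2^{20}3^2$ | Corollary 2 |
| 20 | $5^54^2$ | Corollary 1 |
| 24 | $2^{28}3^2$ | Corollary 2 |
| 32 | $4^{20}2^2$ | Corollary 1 |
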